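# A Short Existence Proof for the Power Flow Insolvability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Molzahn, Lesieutre, and DeMarco certify that a power flow problem has no solution by bounding from below the slack bus voltage needed to support its injections. Their construction is supported by an existence theorem: a connected lossless network of inductive lines, not overcompensated by shunt capacitors, supports any injections once its slack and PV bus voltages are scaled high enough. We prove this theorem by minimizing one function over a ball, with no network reduction, Jacobian, or implicit function theorem. For the same networks, the argument gives an explicit voltage that suffices. A short supplement based on Brouwer's theorem shows that existence persists under sufficiently small losses.

## I. Introduction

Power flow calculations determine the voltages at which a network carries a given pattern of generation and load. When an iterative solver fails, the cause may be a poor starting point, or there may be no solution to find. Molzahn, Lesieutre, and DeMarco [1] give a test that can certify the second case. They let the slack and PV bus voltages vary in fixed proportion and use a semidefinite program to bound from below the smallest slack bus voltage that supports the injections.

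The validity of the bound follows from weak duality. The main work in [1] is to show that some voltage level does support the injections, so that the bound is finite. That proof builds a zero-injection solution by network reduction and the substitution theorem. It then computes the Jacobian there and shows that two blocks are non-singular, using irreducible diagonal dominance and the Levy–Desplanques theorem. Finally, it applies the implicit function theorem and rescales. Recognizing the blocks as weighted Laplacians would shorten this argument, but the linearization and the local inversion would remain.

Other existence results aim at practical operating regions and need more machinery. Reference [2] uses fixed point and degree theory. The fixed point conditions of [3] and [4] concern models without PV buses. References [5] and [6] allow PV buses and obtain existence conditions for lossless radial networks. Recent conditions for meshed networks [7], [8] treat the active power equations alone.

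Closest to our approach is the energy function of [9] and [10], whose stationary points solve the lossless equations. Reference [11] writes this function in logarithmic voltage coordinates, analyzes its Hessian to find a domain of convexity, and shows that a minimizer interior to that domain is a power flow solution.

In this paper, we show that convexity is unnecessary for the theorem of [1]. After normalization, the network part of the energy is a sum of squares, which vanishes at the center of a ball and is positive on its boundary. At high voltage it outweighs the injection terms on the boundary, so the minimum is interior. The only existence principle used in the nonlinear step is that a continuous function attains its minimum on a compact set.

The ingredients are known. The energy function and its coordinates come from [9]–[11]. The normalization by open-circuit voltages, their positivity, and the resulting line weights appear in [5]. Comparing boundary values with an interior value is the textbook device behind Rolle's theorem. Our contribution is to combine them into a direct proof, and to extract an explicit voltage threshold from it.

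Section II fixes the model. Section III contains the existence proof and two supplements. Section IV derives the insolvability condition and margins of [1]. Section V gives two examples, and Section VI concludes.

## II. Power Flow Equations Overview

Consider $n\ge2$ buses with admittance matrix $\mathbf Y=\mathbf G+j\mathbf B$ and voltage phasors $v_k=V_ke^{j\delta_k}$. The injections at bus $k$ are

$$P_k=V_k\sum_{i=1}^n V_i\big(G_{ki}\cos(\delta_k-\delta_i)+B_{ki}\sin(\delta_k-\delta_i)\big),\tag{1}$$

$$Q_k=V_k\sum_{i=1}^n V_i\big(G_{ki}\sin(\delta_k-\delta_i)-B_{ki}\cos(\delta_k-\delta_i)\big).\tag{2}$$

Bus 1 is the slack bus, with $\delta_1=0$ and specified magnitude $V_0>0$. Each other bus lies in $\mathcal{PQ}$, where $P_k$ and $Q_k$ are specified, or in $\mathcal{PV}$, where $P_k$ and $V_k=\alpha_kV_0$ are specified with $\alpha_k>0$.

The *modified equations* of [1] keep the specified injections but leave $V_{\rm slack}=V_1$ free, subject to

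$$V_k=\alpha_kV_{\rm slack},\qquad k\in\mathcal{PV}.\tag{3}$$

The existence results use two assumptions.

**(A1)** The network is connected and its lines are inductive. That is, $\mathbf B$ is symmetric, $B_{ik}\ge0$ for $i\ne k$, and the pairs of distinct buses with $B_{ik}>0$, called lines, form a connected graph on all buses.

**(A2)** The principal submatrix of $\mathbf B$ indexed by $\mathcal{PQ}$ is negative definite.

Assumption (A2) only limits shunt capacitance. With shunt susceptances $b_k=\sum_iB_{ki}$, we have

$$-u^T\mathbf Bu=\sum_{\text{lines}}B_{ik}(u_i-u_k)^2-\sum_kb_ku_k^2 .$$

Thus (A1) implies (A2) whenever $b_k\le0$ at every PQ bus, and in particular when there are no shunts. Reference [1] does not state (A2) separately. Section III-A shows that it is implicit there, and Section V-B shows that it cannot simply be dropped.

## III. Solution Existence Proof

**Theorem 1.** *Assume (A1), (A2), and $\mathbf G=\mathbf 0$. For any specified injections and any ratios $\alpha_k>0$, the modified equations have a solution for every sufficiently large $V_{\rm slack}$.*

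The proof occupies Sections III-A to III-C. We choose a voltage base at each bus, write the injections as the gradient of a sum of squares, and minimize. Sections III-D and III-E are supplements and are not needed for Theorem 1.

### A. Choosing Base Voltages

Set $w_1=1$ and $w_k=\alpha_k$ for $k\in\mathcal{PV}$. By (A2), the remaining entries of $w\in\mathbb R^n$ are determined by the linear equations

$$(\mathbf Bw)_k=0,\qquad k\in\mathcal{PQ}.\tag{4}$$

Every $w_k$ is positive. Suppose instead that $N=\{k:w_k\le0\}\subseteq\mathcal{PQ}$ is non-empty. Then (4) gives $-\mathbf B_{NN}w_N=r$, where $r_k=\sum_{i\notin N}B_{ki}w_i\ge0$. Some line leaves $N$, so $r\ne0$ and hence $w_N\ne0$. Now (A2) gives the contradiction

$$0<-w_N^T\mathbf B_{NN}w_N=w_N^Tr\le0 .$$

Each line therefore has a positive weight $c_{ik}=B_{ik}w_iw_k$.

*Remark on scope.* The proof in [1] uses (A1) and a zero-injection solution with equal angles and positive magnitudes. Such a solution is a positive vector $w$ satisfying (4). Given one, expanding the squares shows that every non-zero real $u$ supported on $\mathcal{PQ}$ satisfies

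$$-u^T\mathbf Bu=\sum_{\text{lines}}c_{ik}\Big(\frac{u_i}{w_i}-\frac{u_k}{w_k}\Big)^2>0 .$$

So (A2) holds for every network to which that proof applies.

### B. Writing the Injections as a Gradient

Fix $\beta=V_{\rm slack}>0$ and put

$$V_k=\beta w_ke^{\rho_k},\qquad z_k=e^{\rho_k+j\delta_k},$$

with $\rho_k=0$ at the slack and PV buses. Then (3) holds and $z_1=1$. Let the real vector $x$ list the unknowns, namely $\delta_k$ for $k\ne1$ and $\rho_k$ for $k\in\mathcal{PQ}$. Let $s$ list the specified $P_k$ and $Q_k$ in the same order. Define

$$U(x)=\frac12\sum_{\text{lines}}c_{ik}|z_i-z_k|^2=\sum_{\text{lines}}c_{ik}\Big(\frac{e^{2\rho_i}+e^{2\rho_k}}2-e^{\rho_i+\rho_k}\cos(\delta_k-\delta_i)\Big).\tag{5}$$

At a PQ bus, (4) says that $\sum_{i\ne k}B_{ki}w_iw_k=-B_{kk}w_k^2$. Differentiating (5) therefore gives

$$\beta^2\frac{\partial U}{\partial\delta_k}=\sum_{i\ne k}B_{ki}V_kV_i\sin(\delta_k-\delta_i),$$

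$$\beta^2\frac{\partial U}{\partial\rho_k}=-B_{kk}V_k^2-\sum_{i\ne k}B_{ki}V_kV_i\cos(\delta_k-\delta_i).$$

These are the right sides of (1) and (2) with $\mathbf G=\mathbf 0$. It remains to solve

$$\beta^2\nabla U(x)=s.\tag{6}$$

### C. Minimizing over a Ball

Let $D$ be the Euclidean ball $\|x\|\le\frac12$. If $x\in D$ and $U(x)=0$, connectivity forces every $z_k$ to equal $z_1=1$, so $x=0$. Hence $U$ has a positive minimum $m$ on the boundary of $D$, and $m$ does not depend on $\beta$.

Take any $\beta$ with $\beta^2>\|s\|/(2m)$, and let

$$\Phi(x)=\beta^2U(x)-s^Tx .\tag{7}$$

Then $\Phi(0)=0$, while $\Phi\ge\beta^2m-\|s\|/2>0$ on the boundary of $D$. The minimum of $\Phi$ over $D$ is therefore attained at an interior point. There $\nabla\Phi=0$, which is (6). This proves Theorem 1. ∎

### D. An Explicit Voltage Threshold

Changing the shape of $D$ makes the threshold explicit. Give each line the length $1/c_{ik}$, and let $X$ be the largest shortest-path distance from the slack bus to another bus. Let

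$$S=\sum_{k\in\mathcal{PQ}}\sqrt{P_k^2+Q_k^2}+\sum_{k\in\mathcal{PV}}|P_k| .$$

**Proposition 2.** *Under the assumptions of Theorem 1, the modified equations have a solution for every $V_{\rm slack}>0$ with $V_{\rm slack}^2\ge5XS$.*

*Proof.* Minimize $\Phi$ over the compact set on which $|z_k-1|\le0.7$ and $|\delta_k|\le\pi/2$ for all $k$. On this set $\rho_k+j\delta_k$ is the principal logarithm of $z_k$. The power series of the logarithm gives $|\rho_k+j\delta_k|\le-\ln0.3<1.21$, so

$$|s^Tx|\le1.21\,S\le0.242\,\beta^2/X .$$

Since $\operatorname{Re}z_k\ge0.3$, the angle constraints are never active. Every boundary point thus has $|z_k-1|=0.7$ for some $k$. The Cauchy–Schwarz inequality along a shortest path from bus 1 to bus $k$ gives $0.49\le2XU(x)$. Hence $\Phi\ge(0.245-0.242)\beta^2/X>0=\Phi(0)$ on the boundary, and the minimizer is again interior. ∎

### E. Small Losses

Reference [1] argues by continuity that feasibility survives small line conductances. The next statement makes this precise, with one tolerance for all injections.

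**Proposition 3.** *Let $\mathbf B$ satisfy (A1) and (A2). There is an $\varepsilon>0$, depending only on $\mathbf B$ and the $\alpha_k$, such that the conclusion of Theorem 1 holds for every admittance matrix $j\mathbf B+\Delta\mathbf Y$ with all $|\Delta Y_{ik}|\le\varepsilon$.*

*Proof.* We use a standard consequence of Brouwer's theorem [12, Sec. 9.1]: a continuous vector field $F$ with $x^TF(x)\ge0$ on the boundary of $D$ has a zero in $D$.

Put $\theta=\delta_i-\delta_k$. Then $\frac12|z_i-z_k|^2=\frac12(e^{\rho_i}-e^{\rho_k})^2+e^{\rho_i+\rho_k}(1-\cos\theta)$. The contribution of line $\{i,k\}$ to $x^T\nabla U(x)$ is therefore $c_{ik}$ times

$$(e^{\rho_i}-e^{\rho_k})(\rho_ie^{\rho_i}-\rho_ke^{\rho_k})+e^{\rho_i+\rho_k}\big(\theta\sin\theta+(\rho_i+\rho_k)(1-\cos\theta)\big).$$

On $D$, the first term is positive unless $\rho_i=\rho_k$, because $te^t$ increases for $t>-1$. The second is positive unless $\theta=0$, because $\rho_i+\rho_k\ge-1$ and $\theta\sin\theta>1-\cos\theta$ for $0<|\theta|\le1$. Each term vanishes in its exceptional case. By connectivity, $x^T\nabla U(x)$ has a positive minimum $m'$ on the boundary of $D$.

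The injections are linear in the conductances and susceptances and quadratic in the voltages. For the perturbed network they thus equal $\beta^2(\nabla U(x)+R(x))$, where $R$ is continuous, is independent of $\beta$, and tends to zero uniformly on $D$ as $\Delta\mathbf Y\to\mathbf 0$. Choose $\varepsilon$ so that $\|R\|\le m'$ on $D$. Whenever $\beta^2\ge\|s\|/m'$, the field $F=\nabla U+R-s/\beta^2$ satisfies $x^TF\ge m'-\frac12m'-\frac12m'=0$ on the boundary. A zero of $F$ solves the modified equations. ∎

## IV. Sufficient Condition for Power Flow Insolvability

The condition and margins in this section are due to [1], which builds on the semidefinite formulation of [13]. We include their short derivations for completeness.

### A. Condition Description

Let $V^{\min}_{\rm slack}$ be the infimum of $V_{\rm slack}$ over all solutions of the modified equations. With $y=(\operatorname{Re}v,\operatorname{Im}v)\in\mathbb R^{2n}$, the right sides of (1) and (2) and the quantity $V_k^2$ are real quadratic forms in $y$. Call their symmetric matrices $\mathbf Y_k$, $\bar{\mathbf Y}_k$, and $\mathbf M_k$. For real multipliers $\lambda,\gamma,\mu$, define

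$$\mathbf A=\mathbf M_1-\sum_{k\ne1}\lambda_k\mathbf Y_k-\sum_{k\in\mathcal{PQ}}\gamma_k\bar{\mathbf Y}_k-\sum_{k\in\mathcal{PV}}\mu_k(\mathbf M_k-\alpha_k^2\mathbf M_1),$$

$$d=\sup\Big\{\sum_{k\ne1}\lambda_kP_k+\sum_{k\in\mathcal{PQ}}\gamma_kQ_k\;:\;\mathbf A\succeq0\Big\}.\tag{8}$$

Zero multipliers are admissible, so $d\ge0$. Put $\underline V=\sqrt d$. (The square on $\alpha_k$ and this square root are not displayed in the preprint of [1]. They are needed because $\mathbf M_k$ represents $V_k^2$.)

For any solution $y$ of the modified equations and any admissible multipliers,

$$0\le y^T\mathbf Ay=V_{\rm slack}^2-\sum_{k\ne1}\lambda_kP_k-\sum_{k\in\mathcal{PQ}}\gamma_kQ_k .$$

Hence $\underline V\le V^{\min}_{\rm slack}$. A solution of the original problem is a solution of the modified equations with $V_{\rm slack}=V_0$. For any network, therefore,

$$\underline V>V_0\quad\Longrightarrow\quad\text{the power flow equations have no solution.}\tag{9}$$

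Under the assumptions of Theorem 1 or Proposition 3, $\underline V$ is finite. Under those of Theorem 1, Proposition 2 gives

$$\underline V\le V^{\min}_{\rm slack}\le\sqrt{5XS}.\tag{10}$$

### B. Controlled Voltage Margin

Suppose $0<\underline V<\infty$, and let $\sigma=V_0/\underline V$. Multiplying all controlled voltages by $t>0$ changes neither the $\alpha_k$ nor (8). By (9), no solution exists if $t<1/\sigma$.

### C. Power Injection Margin

Multiplying all specified injections by $\tau>0$ multiplies $d$ by $\tau$, since they enter (8) only through its linear objective. By (9), no solution exists if $\tau>\eta=\sigma^2$. Under the assumptions of Theorem 1, Proposition 2 adds a guarantee from the other side: a solution does exist if $5XS\tau\le V_0^2$.

## V. Examples

### A. Two-Bus System

Join the slack bus to a PQ bus by a lossless line with $B_{12}=1$ and no shunts. Specify $P_2=0$ and $Q_2=-q<0$, so that $X=1$ and $S=q$. The equations force equal angles and $V_2(V_{\rm slack}-V_2)=q$. They are solvable exactly when $V_{\rm slack}^2\ge4q$. The constant 5 in Proposition 2 therefore cannot be replaced by any number below 4.

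The multipliers $\lambda_2=0$ and $\gamma_2=-4$ give $y^T\mathbf Ay=|v_1-2v_2|^2$ and objective value $4q$. The lower bound in (10) is thus exact here, and the upper bound exceeds it by about 12%.

### B. Three-Bus System

Let buses 1, 2, and 3 be slack, PQ, and PV buses on a lossless path with $B_{12}=B_{23}=1$. Add a shunt capacitor at bus 2 so that $B_{22}=0$. Then (A1) holds and (A2) fails. Specify $\alpha_3=2$, $P_2=Q_2=0$, and $P_3=1$.

If $V_{\rm slack}>0$, the current $j(v_1+v_3)$ injected at bus 2 is non-zero, because $|v_3|=2|v_1|$. Zero power at that bus then forces $v_2=0$, and (1) gives $P_3=0$. If $V_{\rm slack}=0$, then $v_3=0$ and again $P_3=0$. No voltage level supports these injections, so losslessness and (A1) alone do not suffice. This resonance corresponds to the zero-impedance case that [1] excludes in its network reduction.

## VI. Conclusion and Future Work

For lossless networks satisfying (A1) and (A2), the existence theorem of [1] follows from comparing the energy function at the center and on the boundary of a ball. The same comparison shows that $V_{\rm slack}^2\ge5XS$ suffices, on meshed as well as radial networks. Brouwer's theorem extends existence to sufficiently small losses.

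The best constant in Proposition 2 lies between 4 and 5, and we have not determined it. The threshold may also be very conservative on large systems, since it treats every injection as though it were at the greatest distance from the slack bus. A version that weights each injection by its location would be a more useful companion to the margins of Section IV.
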